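# Greedy Actor-Critic at Equilibrium: Exact Bias and a Stability Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Actor-Critic samples $N$ actions from a proposal policy and raises the likelihood of the best $h$. It gives an entropy bonus to the proposal but not to the actor. The original analysis omits this bonus and lets $N$ grow. We ask what the bonus does when $N$ is fixed, and answer for the expected updates with continuous actions and unrestricted policy densities. There is exactly one equilibrium, whose actor is optimal for the original rewards within an explicit policy class. Its loss is $\Theta(\tau^{1+1/(N-h)})$ in the entropy scale $\tau$, although the infinite-sample idealization predicts an exponentially small loss. Under a mild condition on ties, the stability of this equilibrium does not depend on the MDP: it is decided by the complex zeros of one entire function. By locating these zeros, we prove that the equilibrium is stable for every $\tau$, given a small enough stepsize, if and only if $h\le N/2$.

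## 1 Introduction

Entropy regularization usually comes with a description of the problem being solved. For Soft Actor-Critic (Haarnoja et al., 2018), the target is the optimal policy of an entropy-regularized MDP, and the idealized algorithm converges to it.

Greedy Actor-Critic (GreedyAC), introduced by Neumann et al. (2023), uses entropy differently. A proposal policy generates candidate actions, the critic ranks them, and both the actor and the proposal move towards the best candidates. Only the proposal receives a bonus. The aim is to keep the search broad without biasing the actor.

The accompanying theory, however, does not cover this mechanism. It replaces the bonus by parameter averaging, sends the number of candidates to infinity, and holds the proposal and critic fixed. The proposal's feedback on itself is therefore absent: it learns from ranks that are measured against its own samples. It is natural to ask where this loop comes to rest, and whether it comes to rest at all.

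We answer both questions. First, we find the unique equilibrium and the exact order of its bias. Second, we show that the loop has a threshold. If the proposal keeps at most half of its samples, the equilibrium is stable at every entropy scale for small stepsizes. It is then reached from a uniform proposal, given a warm-up and a slow critic. If the proposal keeps more than half, the equilibrium is unstable at small entropy scales, whatever the stepsizes. Keeping more samples looks like the cautious choice, yet it can prevent convergence even in a bandit with known rewards. Appendix A discusses the closest earlier results.

## 2 Background and Problem Formulation

We consider an MDP with finitely many states, actions in $[0,1]^d$ with Lebesgue measure $\mu$, and discount $\gamma\in[0,1)$. The reward $r(s,a)$ and transition probabilities $P(s'|s,a)$ are Lipschitz in $a$. The optimal values are $V^*$ and $Q^*$. Policies are densities, identified up to null sets, and critics are bounded measurable functions. We write $\langle\pi,Q\rangle(s)=\int\pi(a|s)Q(s,a)\,da$ and usually suppress $s$.

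Write $a'\succ_Q a$ if $Q(a')>Q(a)$, with ties broken by the first coordinate of the action. The *rank* of $a$ under a positive density $p$ is
$$u_{p,Q}(a)=\int_{a'\succ_Q a}p(a')\,da'.$$
Small ranks are good, and $u_{p,Q}(A)$ is uniform on $[0,1]$ when $A\sim p$. We write $x_Q$ for the rank under the uniform density.

Draw $N$ actions from $p$ and pick one of the best $j$ at random, where $1\le j<N$. The result has density
$$e_j(p,Q)=p\,w_j(u_{p,Q}),\qquad w_j(u)=\frac Nj\Pr\big(\mathrm{Bin}(N-1,u)\le j-1\big).$$
The polynomial $w_j$ decreases from $N/j$ to $0$ and has integral one.

## 3 The Expected GreedyAC Update

Let the proposal keep the best $h$ samples and the actor the best $m$, with $1\le h,m<N$. Neumann et al. take $m=h$, while Shah et al. (2026) keep twice as many for the proposal. Put $w=w_h$ and $\rho=h/N$.

The proposal ascends the average log-likelihood of the kept actions plus $\tau$ times its entropy. (Summing the log-likelihoods instead only rescales $\tau$.) In expectation, this objective is
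$$q\mapsto\int e_h(p,Q)\ln q-\tau\int q\ln q.$$
Its derivative at $q=p$ is $w(u_{p,Q})-\tau\ln p$, up to a constant. We use a natural-gradient step for the proposal, a smoothed maximum-likelihood step for the actor, and expected Sarsa for the critic:
$$
\begin{aligned}
p_{t+1}&\propto p_t^{\,1-\alpha\tau}\exp\big(\alpha\,w(u_{p_t,Q_t})\big),\\
\pi_{t+1}&=(1-\alpha_a)\pi_t+\alpha_a\,e_m(p_t,Q_t),\\
Q_{t+1}&=(1-\alpha_q)Q_t+\alpha_q\big(r+\gamma P\langle\pi_t,Q_t\rangle\big).
\end{aligned}\tag{1}
$$
Here $\tau>0$, $0<\alpha<1/\tau$ and $\alpha_a,\alpha_q\in(0,1]$. An *equilibrium* is a fixed point of (1). Its policy conditions are the first-order conditions of the two objectives, so they do not depend on our choice of optimizer.

Both the equilibrium and its stability are described by the entire function
$$M(z)=\int_0^1e^{-zw(u)}\,du.$$

## 4 Theoretical Guarantees

We first identify the equilibrium and its bias, and then determine when the updates approach it.

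### 4.1 The Equilibrium Solves a Constrained MDP

Define increasing bijections of $[0,1]$ by
$$X(y)=\frac{1}{M(1/\tau)}\int_0^ye^{-w(u)/\tau}du,\qquad g(x)=\int_0^{X^{-1}(x)}w_m(u)\,du.$$
For a critic $Q$, let
$$v_Q=X^{-1}(x_Q),\qquad p_Q=M(1/\tau)\,e^{w(v_Q)/\tau},\qquad \pi_Q=p_Q\,w_m(v_Q).$$
Let $\Pi_g$ contain the policies with $\pi(B|s)\le g(\mu(B))$ for every state $s$ and measurable set $B$.

**Theorem 4.1.** *There is exactly one equilibrium $(p_\tau,\pi_\tau,Q_\tau)$. It satisfies $p_\tau=p_{Q_\tau}$ and $\pi_\tau=\pi_{Q_\tau}$. In every state, $\pi_\tau$ maximizes the unregularized value over $\Pi_g$.*

*Proof.* A proposal is stationary for $Q$ exactly when $p=c\,e^{w(u_{p,Q})/\tau}$ for a constant $c$. Since ranks are uniform under $p$, this implies
$$x_Q(a)=\int_{a'\succ_Qa}\frac1{p(a')}\,p(a')\,da'=\frac1c\int_0^{u_{p,Q}(a)}e^{-w(u)/\tau}du.$$
Integrating over all actions in the same way gives $c=M(1/\tau)$. Hence $u_{p,Q}=v_Q$ and $p=p_Q$. Conversely, $p_Q=(X^{-1})'(x_Q)$ is a density with rank function $v_Q$, so it is stationary.

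The stationary actor is then $\pi_Q=g'(x_Q)$. As $g'$ is decreasing, $\pi_Q(B)\le g(\mu(B))$, with equality for the sets $\{Q>q\}$. Integrating over $q$ gives
$$\langle\pi_Q,Q\rangle=\max_{\pi\in\Pi_g}\langle\pi,Q\rangle.\tag{2}$$
The critic is therefore stationary exactly when $Q=r+\gamma P\max_{\pi\in\Pi_g}\langle\pi,Q\rangle$. This operator is a monotone $\gamma$-contraction and dominates the evaluation operator of every policy in $\Pi_g$. Its unique fixed point is attained by $\pi_{Q_\tau}$. ∎

Thus the proposal's bonus does reach the actor, as a limit on how much it can concentrate. The actor's entropy is $-\int g'\ln g'$ in every state of every such MDP, and multiplying the rewards by a positive constant leaves the actor unchanged. This is consistent with the reported ease of using one entropy scale across environments.

### 4.2 The Bias Is Polynomial in the Entropy Scale

**Theorem 4.2.** *Let $V_\tau$ be the value of $\pi_\tau$, and suppose some action is suboptimal in some state. As $\tau\to0$,*
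$$\|V^*-V_\tau\|_\infty=\Theta\big(\tau^{(N-m+1)/(N-h)}\big).$$

*Proof.* Put $b=V^*-\langle\pi_{Q^*},Q^*\rangle$. By (2), monotonicity and contraction,
$$\|b\|_\infty\le\|V^*-V_\tau\|_\infty\le\|b\|_\infty/(1-\gamma).$$
Let $G_s$ be the quantile function of $V^*(s)-Q^*(s,A)$ for uniform $A$. Then
$$b(s)=\int_0^1G_s(X(y))\,w_m(y)\,dy.$$
A subcube of volume $x$ containing a maximizer shows that $G_s(x)\le Cx^{1/d}$.

The ratio $w_j(1-y)/y^{N-j}$ lies between positive constants on $(0,1]$ and tends to $\binom Nj$ at zero. Set $k=N-h$ and $\sigma=(\tau/\binom Nh)^{1/k}$. Substitution in the definition of $X$ gives, for small $\tau$,
$$X(1-\sigma t)\le Ce^{-ct^k},\qquad X(1-\sigma t)\to\chi(t)=\frac{\int_t^\infty e^{-y^k}dy}{\int_0^\infty e^{-y^k}dy},$$
with $c,C>0$ independent of $\tau$. Since $G_s$ has at most countably many discontinuities, dominated convergence yields
$$\frac{b(s)}{\sigma^{N-m+1}}\to\binom Nm\int_0^\infty G_s(\chi(t))\,t^{N-m}\,dt.$$
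The limit is finite, and positive in any state with a suboptimal action. ∎

The infinite-sample idealization behaves very differently. There $w=w_m=\rho^{-1}\mathbf 1_{[0,\rho]}$, and the proof of Theorem 4.1 still applies. The actor is uniform on the best fraction
$$X(\rho)=\frac{\rho}{\rho+(1-\rho)e^{1/(\rho\tau)}}$$
of the actions, so its loss is $O(e^{-1/(d\rho\tau)})$. With the original experimental values $N=30$ and $h=m=3$, the loss is instead $\Theta(\tau^{28/27})$.

### 4.3 Stability at Every Entropy Scale Requires Keeping at Most Half

We state the main result informally here. The conditions and full statement are in Appendix B.

**Informal Result:** Suppose near-ties between action-values are rare.

1. If $h\le N/2$, the equilibrium is locally exponentially stable for every $\tau$, provided $\alpha\le9\rho^2\tau$. With a warm-up and a slow critic, the iteration converges to it from the uniform proposal, any actor and any initial state values.
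2. If $h>N/2$, there is a critical scale $\tau_c>0$ that depends only on $N$ and $h$. For $\tau>\tau_c$, the equilibrium is stable for small $\alpha$. For $\tau\le\tau_c$, it is unstable for all stepsizes.

**Proof Sketch:** A small critic error only swaps actions of nearly equal value. A swap raises one rank and lowers another, so its first-order effect on cumulative probabilities cancels. The critic thus drops out of the linearized proposal update. In rank coordinates, what remains is one integral operator, common to all MDPs, with eigenvalues $1-\alpha\tau+\alpha/z$ for the zeros $z$ of $M$. Instability at small stepsizes requires a zero with positive real part. Up to a change of variables, $M$ is the Laplace transform of the derivative of a Beta quantile function. We prove a skewness inequality for that function, which excludes such zeros when $h\le N/2$. Reflection then shows that they exist when $h>N/2$. ∎

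For example, when $N=3$ and $h=2$, the zeros of $M$ solve $\operatorname{erf}\sqrt{-3z/2}=0$. The first complex zero of $\operatorname{erf}$, approximately $1.4506+1.8809i$, gives $\tau_c>0.067$.

The two results also constrain each other. Raising $h$ improves the exponent in Theorem 4.2. Among choices that can remain stable as $\tau\to0$, the largest exponent is exactly $2$, attained at $m=1$ and $h=N/2$.

The scope of these results is limited in two ways. First, they concern expected updates with unrestricted densities, so they do not cover sampling noise, Gaussian policies or stability under other optimizers. Second, the nonlocal convergence result uses a uniform initial proposal and a warm-up. We do not claim convergence from every proposal.

## 5 Conclusion

We characterized the effect of regularizing only the proposal in GreedyAC. The bonus confines the actor to an explicit policy class, at a cost that is polynomial in $\tau$ for every fixed sample size. The resulting equilibrium can be made stable at every entropy scale exactly when the proposal keeps at most half of its samples. Whether the warm-up can be removed throughout this range remains open.

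## A Related Policy Optimization Algorithms

The closest convergence results concern a fixed reward and finitely many actions. For $N=2$, $h=1$ and a fixed critic, our proposal update is magnetic mirror descent (Sokota et al., 2023) in a regularized win-rate game (Munos et al., 2024). Yang et al. (2024) state its global linear convergence and connect it to iterated best-of-$N$ distillation. That guarantee rests on the game being zero-sum, a structure that the nonlinear weights $w$ do not have. Our results cover every $N$ and $h$, with a critic that learns at the same time.

Rank-weighted natural gradients are developed by Ollivier et al. (2017). De Vries et al. (2026) derive the weights of a top-$h$-of-$N$ filter and study its response to reward noise. The backup (2) is a rank-dependent expectation in the sense of Yaari (1987). EMaQ (Ghasemipour et al., 2021) uses such a backup with a fixed proposal, whereas our $g$ is generated by the proposal's own learning. Solving a logit equilibrium through its distribution function is familiar from auction theory (Anderson et al., 1998).

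Appendix C uses classical ideas. The sign argument for trigonometric integrals of convex functions goes back to Pólya (1918). Comparing opposite quantiles follows van Zwet (1979), and Arab et al. (2020) prove related skewness orderings for Beta laws. The point $u_1$ in Lemma 4 is Kerman's (2011) approximation to the Beta median.

## B Convergence Analysis

We give the definitions and assumptions, prove the main theorem, and then prove the lemmas it uses.

### B.1 Notation and Definitions

Write $\operatorname{osc}$ for essential supremum minus essential infimum. Fix any $\Lambda>1/(\rho\tau)$ and consider proposals with $\operatorname{osc}\ln p\le\Lambda$. This set contains every $p_Q$ and is invariant under (1), because $0\le w\le1/\rho$. Its members lie between $e^{-\Lambda}$ and $e^\Lambda$. Constants $C$ may change from line to line, but never depend on $\alpha_a$ or $\alpha_q$.

Let
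$$\mathrm{dist}=\|Q-Q_\tau\|_\infty+\max_s\big(\|p-p_\tau\|_1+\|\pi-\pi_\tau\|_1\big).$$
The equilibrium is *stable* if $\mathrm{dist}_t=O(\vartheta^t\sqrt{\mathrm{dist}_0})$ for some $\vartheta<1$, uniformly over small $\mathrm{dist}_0$. It is *unstable* if there are trajectories starting arbitrarily close to it that leave a fixed neighbourhood. Define
$$R=\max\Big\{1-\alpha\tau,\ \sup_{M(z)=0}\Big|1-\alpha\tau+\frac\alpha z\Big|\Big\},\qquad \tau_c=\max\Big\{0,\ \sup_{M(z)=0}\operatorname{Re}\frac1z\Big\}.$$

Fix a state and a reference critic $\bar Q$. Put $\bar p=p_{\bar Q}$ and $v=v_{\bar Q}$, and let $\mathbb E$ denote expectation under $\bar p$. We measure the error of a proposal $p$ by
$$J=\operatorname{Var}_{\bar p}\ln(p/\bar p),\qquad \Phi(y)=\int_{v<y}p\,da-y.$$
Let $y_q=\int_{\bar Q>q}\bar p$. Let $\lambda$ be Lebesgue measure on $[0,1]$ plus the image of Lebesgue measure on $[-\|\bar Q\|_\infty,\|\bar Q\|_\infty]$ under $q\mapsto y_q$. We write $\|\Phi\|$ for the norm in $L^1(\lambda)$. Finally, define
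$$\mathcal K\Phi(y)=\int_0^yw'\Phi-y\int_0^1w'\Phi,\qquad \mathcal L=(1-\alpha\tau)I+\alpha\mathcal K.$$

### B.2 Assumptions

**Assumption 1.** In each state, the probability that three independent uniform actions have $Q_\tau$-values within $\delta$ of one another is $o(\delta)$ as $\delta\to0$.

This holds if $Q_\tau(s,A)$ has a density $f\in L^{3/2}$ for uniform $A$. Indeed, with $I_j=[j\delta,(j+2)\delta]$, Hölder's inequality bounds the probability by
$$\sum_j\Big(\int_{I_j}f\Big)^3\le2\delta\sum_j\Big(\int_{I_j}f^{3/2}\Big)^2=o(\delta).$$
In particular, it holds in every dimension for smooth action-values with nondegenerate critical points.

**Assumption 2.** For every state $s$ and vector $V$, all level sets of $(r+\gamma PV)(s,\cdot)$ are null.

This is used only in part (iii) below. It holds if $r$ and $P$ are analytic in the action and $r(s,\cdot)$ is not in the span of the functions $P(s'|s,\cdot)$.

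### B.3 Main Theorem

**Theorem B.1.**

*(i) Under Assumption 1, the equilibrium is stable if $R<1$ and unstable if $R>1$, for all $\alpha_a,\alpha_q$.*

*(ii) If $h\le N/2$, then $R<1$ whenever $\alpha\le9\rho^2\tau$. If $h>N/2$, then $0<\tau_c<\infty$. In that case $R>1$ for every $\alpha$ when $\tau\le\tau_c$, and $R<1$ for small $\alpha$ when $\tau>\tau_c$.*

*(iii) Let $R<1$ and let Assumptions 1 and 2 hold. Start from the uniform proposal, any actor and $Q_0=r+\gamma PV_0$ for any $V_0$. In the proposal update, multiply $w$ by $c_t=\min(t/T,1)$. If $T\ge T_0(N,h,\tau,\alpha)$, then for each $\alpha_a$ and all sufficiently small $\alpha_q$, the iterates converge geometrically to the equilibrium.*

*(iv) Let $h>N/2$, $\tau\le\tau_c$ and $\alpha(\tau+\|w'\|_\infty)<1$. Consider one state with any fixed critic. Outside a meagre set of initial log-densities in $L^\infty$ modulo constants, neither the proposal nor the actor converges in $L^1$.*

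*Proof of (i).* We first find the spectrum of $\mathcal L$. The operator $\mathcal K$ maps the unit ball of $L^1(\lambda)$ to functions with uniformly bounded supremum and variation. It is therefore compact, by Helly's selection theorem and bounded convergence.

If $\Psi=z\mathcal K\Psi\ne0$, then $\Psi(0)=\Psi(1)=0$ and $\Psi'-zw'\Psi$ is constant. Up to scale, this forces
$$\Psi(y)=e^{zw(y)}\int_0^ye^{-zw(u)}du,\tag{3}$$
and so $M(z)=0$. Conversely, if $M(z)=0$, integrating $\Psi'=zw'\Psi+1$ shows that (3) satisfies $\Psi=z\mathcal K\Psi$. Thus $\mathcal L$ has spectral radius $R$. The same argument applies on $L^1[0,1]$.

Take $\bar Q=Q_\tau$. Regard $\Phi$ as a vector over states, and let $J$ be its maximum over states. Put
$$\delta=\|Q-Q_\tau\|_\infty,\qquad D=\max_s|\langle\pi-\pi_\tau,Q_\tau\rangle|.$$
A superscript $+$ denotes the next iterate. Lemma 1 below and Assumption 1 give, with $\Delta=o(\delta)$,
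$$
\begin{aligned}
J^+&\le(1-\alpha\tau)J+C(\sqrt J\,\|\Phi\|+\Delta),\\
\|\Phi^+-\mathcal L\Phi\|&\le C(J+\Delta),\\
D^+&\le(1-\alpha_a)D+\alpha_aC(\|\Phi\|+\Delta).
\end{aligned}
$$
Directly from (1), we also have $\delta^+\le(1-\alpha_q)\delta+\alpha_q\gamma(\delta+D)$.

Suppose $R<R_0<1$. The equivalent norm $|\Phi|=\sup_{n\ge0}R_0^{-n}\|\mathcal L^n\Phi\|$ satisfies $|\mathcal L\Phi|\le R_0|\Phi|$. Define
$$Y=\max\{J/\epsilon,\ |\Phi|,\ \epsilon D,\ \epsilon^2\delta\}.$$
For fixed $\epsilon$, both $\Delta$ and $\sqrt J\|\Phi\|$ are $o(Y)$ as $Y\to0$. After one step, the four entries of this maximum are at most $Y$ times, respectively,
$$1-\alpha\tau+o(1),\quad R_0+C\epsilon+o(1),\quad 1-\alpha_a(1-C\epsilon-o(1)),\quad 1-\alpha_q(1-\gamma-\epsilon).\tag{4}$$
Choose $\epsilon$ small and then $Y_*$ small. Then $Y$ contracts geometrically on $\{Y\le Y_*\}$, and this set does not depend on $\alpha_a$ or $\alpha_q$. We have $Y\le C\,\mathrm{dist}$. By Lemma 1(d), both $p$ and $e_m(p,Q)$ are within $C\sqrt Y$ of their equilibrium values in $L^1$. The actor is a geometric average of the $e_m$, so stability follows.

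Now suppose $R>1$. The spectrum accumulates only at $1-\alpha\tau$, so we can choose $1<R_0<R_1<R$ with no spectral modulus in $[R_0,R_1]$. The spectral decomposition $\Phi=\Phi_0+\Phi_1$ admits an equivalent norm with
$$|\Phi|=\max(|\Phi_0|,|\Phi_1|),\qquad|\mathcal L\Phi_0|\le R_0|\Phi_0|,\qquad|\mathcal L\Phi_1|\ge R_1|\Phi_1|.$$
Define $Y$ with this norm, and suppose $Y=|\Phi_1|$. Then $|\Phi_1^+|\ge(R_1-C\epsilon-o(1))Y$. As in (4), $|\Phi_0^+|$ and the other entries are at most $(R_0+C\epsilon+o(1))Y$. For small $\epsilon$, the equality $Y=|\Phi_1|$ therefore persists, and $Y$ grows geometrically until it exceeds a fixed $Y_*$.

To start such a trajectory, let $\Psi$ be a nonzero real or imaginary part of an eigenfunction (3) whose eigenvalue for $\mathcal L$ has modulus $R$. Take $p_0=p_\tau(1+\eta\Psi'(v))$, $\pi_0=\pi_\tau$ and $Q_0=Q_\tau$. Then $\Phi=\Phi_1=\eta\Psi$ and $J=O(\eta^2)$, so $Y=|\Phi_1|$ for all small $\eta$.

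*Proof of (ii).* We use Lemma 2 in Appendix C. If $h\le N/2$, every zero satisfies $\operatorname{Re}(1/z)\le0$ and $|z|>3\rho$. Hence
$$|1-\alpha\tau+\alpha/z|^2\le(1-\alpha\tau)^2+\frac{\alpha^2}{9\rho^2}\le(1-\alpha\tau)^2+\alpha\tau<1.$$
If $h>N/2$, then $\tau_c>0$. It is attained at a nonreal zero, since the numbers $1/z$ can accumulate only at $0$ and $M$ is positive on the real line. Both remaining claims follow from $|1/z|<1/(3\rho)$ and
$$|1-\alpha\tau+\alpha/z|^2=1-2\alpha\big(\tau-\operatorname{Re}(1/z)\big)+\alpha^2|1/z-\tau|^2.$$

*Proof of (iii).* For $c\in[0,1]$, let $p_{Q,c}$ be the stationary proposal for the weight $cw$. In particular, $p_{Q,0}$ is uniform. The corresponding linear operator is
$$\mathcal L_c=(1-c)(1-\alpha\tau)I+c\mathcal L.$$
Construct $|\cdot|$ on $L^1[0,1]$ as in the stable case. Every $\mathcal L_c$ then has norm at most $R_0<1$.

In each state, let $\mathcal E(p;Q,c)=\max\{J/\epsilon,|\Phi|\}$, measured relative to $p_{Q,c}$. The last statement of Lemma 1, used as in (4), gives $\epsilon,\mathcal E_*>0$ and $\vartheta<1$ such that
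$$\mathcal E(p^+;Q,c)\le\vartheta\,\mathcal E(p;Q,c)\quad\text{whenever }\mathcal E(p;Q,c)\le\mathcal E_*.$$
Taking $\Lambda=2/(\rho\tau)$, these constants depend only on $N,h,\tau,\alpha$. So does the constant in
$$|\mathcal E(p;Q,c)-\mathcal E(p;\tilde Q,\tilde c)|\le C\big(|c-\tilde c|+\|x_Q-x_{\tilde Q}\|_1\big).$$
This inequality holds because the stationary rank and log-density are Lipschitz functions of $(x_Q,c)$, and $\int_0^1|\Phi-\tilde\Phi|\le\int p\,|v-\tilde v|$.

The critics have the form $Q_t=r+\gamma PV_t$, where
$$\|V_t\|_\infty\le\max\{\|V_0\|_\infty,\|r\|_\infty/(1-\gamma)\},\qquad\|V_{t+1}-V_t\|_\infty\le C\alpha_q.$$
By Assumption 2 and dominated convergence, $V\mapsto x_{r+\gamma PV}$ is continuous into $L^1$, hence uniformly continuous on this ball. Thus $\|x_{Q_{t+1}}-x_{Q_t}\|_1\le\omega$ for all $t$, where $\omega\to0$ as $\alpha_q\to0$.

Put $\mathcal E_t=\mathcal E(p_t;Q_t,c_t)$, so that $\mathcal E_0=0$. For large $T$ and small $\omega$, induction gives $\mathcal E_t\le\mathcal E_*$ for all $t$, and then $\limsup_t\mathcal E_t\le C\omega$. Lemma 1(d) and $\|\pi_{Q_{t+1}}-\pi_{Q_t}\|_1\le C\omega$ give
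$$\limsup_t\|\pi_t-\pi_{Q_t}\|_1\le C(\sqrt\omega+\omega/\alpha_a).$$
By (2),
$$\delta_{t+1}\le(1-\alpha_q(1-\gamma))\delta_t+C\alpha_q\max_s\|\pi_t-\pi_{Q_t}\|_1.$$
So $\limsup_t\delta_t\to0$ as $\alpha_q\to0$. Continuity of $Q\mapsto x_Q$ at $Q_\tau$ gives the same for $\limsup_t\mathrm{dist}_t$. For small $\alpha_q$, the iterates therefore enter $\{Y\le Y_*\}$ after the warm-up, and the proof of (i) applies.

*Proof of (iv).* On $L^\infty$ modulo constants, with norm $\operatorname{osc}$, the proposal update is
$$F(\theta)=(1-\alpha\tau)\theta+\alpha w(u_{p,Q}),\qquad p\propto e^\theta.$$
The derivative of $u_{p,Q}(a)$ in direction $\chi$ is $\operatorname{Cov}_p(\mathbf 1\{\cdot\succ_Qa\},\chi)$. So $F$ is $C^1$, and its second term has Lipschitz constant at most $\alpha\|w'\|_\infty<1-\alpha\tau$. Hence $F$ is a homeomorphism.

At the fixed point, the derivative of $F$ is $(1-\alpha\tau)I$ plus a compact operator, by Arzelà–Ascoli. For each function (3), it has the eigenfunction $\Psi'(v)$ with eigenvalue $1-\alpha\tau+\alpha/z$. By (ii), it has an expanding subspace, and we choose a splitting and norm as in (i).

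On a small closed ball $U$ about the fixed point, $F$ differs from its linearization by a map with small Lipschitz constant. If the difference of two orbits in $U$ has a dominant expanding component, that component remains dominant and grows geometrically. Thus the closed set $\Omega$ of points whose orbits stay in $U$ contains no two points differing by a nonzero expanding vector. It has empty interior, so $\bigcup_tF^{-t}(\Omega)$ is meagre.

If $p_t$ converges in $L^1$, its ranks converge uniformly. The same holds if $\pi_t$ converges: then $e_m(p_t,Q)$ converges, and its mass above $a$ is $\int_0^{u_{p_t,Q}(a)}w_m$, a strictly increasing function of the rank. In either case, the formula for $F$ shows that $\theta_t$ converges, necessarily to the unique fixed point. So $\theta_0$ lies in the meagre set. ∎

### B.4 The One-Step Estimates

For a critic $Q$ with $\|Q-\bar Q\|_\infty\le\delta$, put
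$$n(a)=\mu\{a':|\bar Q(a')-\bar Q(a)|\le2\delta\},\qquad\Delta=\delta^2+\int n^2\,da.$$
Assumption 1 gives $\Delta=o(\delta)$ when $\bar Q=Q_\tau$.

**Lemma 1.** *For one proposal update using $Q$:*

*(a) $J^+\le(1-\alpha\tau)J+C(\sqrt J\|\Phi\|+\Delta)$.*

*(b) $\|\Phi^+-\mathcal L\Phi\|\le C(J+\Delta)$.*

*(c) $|\langle e_m(p,Q)-\pi_{\bar Q},\bar Q\rangle|\le C(\|\Phi\|+\Delta)$.*

*(d) $\|p-\bar p\|_1+\|e_m(p,Q)-\pi_{\bar Q}\|_1\le C\sqrt{J+\Delta}$.*

*If $Q=\bar Q$, then (a), (b) and (d) hold with $\Delta=0$ and the norm of $L^1[0,1]$. Their constants are then uniform in $\bar Q$ and over proposal weights $cw$ with $c\in[0,1]$.*

*Proof.* Let $\phi=p/\bar p-1$ and $\theta=\ln(p/\bar p)-\mathbb E\ln(p/\bar p)$. Since $|\theta|\le2\Lambda$ and $1+\phi=e^\theta/\mathbb Ee^\theta$, Taylor's theorem gives
$$\mathbb E|\phi-\theta|+\mathbb E\phi^2+\|\Phi\|_\infty^2\le CJ,\tag{5}$$
where we used $\Phi(y)=\mathbb E[\phi\mathbf 1\{v<y\}]$. Define
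$$\kappa(a,a')=\mathbf 1\{a'\succ_Qa\}-\mathbf 1\{a'\succ_{\bar Q}a\},\qquad\xi(a)=\int\kappa(a,a')p(a')\,da'.$$
The kernel $\kappa$ is antisymmetric almost everywhere and vanishes unless $|\bar Q(a)-\bar Q(a')|\le2\delta$. Hence $|\xi|\le Cn$. Also $u_{p,Q}=v+\Phi(v)+\xi$, which with (5) proves (d).

The update reads
$$\theta^+=(1-\alpha\tau)\theta+\alpha(\psi-\mathbb E\psi),\qquad\psi=w(v+\Phi(v)+\xi)-w(v).$$
Convexity of the square gives $J^+\le(1-\alpha\tau)J+C(\int_0^1\Phi^2+\Delta)$. By (5), this proves (a) and shows that $J^+\le C(J+\Delta)$.

For (b), put $k_y(u)=w'(u)(\mathbf 1\{u<y\}-y)$. Expand $\psi$ to first order and apply (5) before and after the update. Uniformly in $y$,
$$\Phi^+(y)=\mathcal L\Phi(y)+\alpha\,\mathbb E[k_y(v)\xi]+O(J+\Delta).$$
Replacing $\bar p$ by $p$ in the expectation costs at most $C\mathbb E|\phi\xi|\le C(J+\Delta)$. By antisymmetry, the resulting term equals
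$$\frac12\iint\kappa(a,a')\big[k_y(v(a))-k_y(v(a'))\big]p(a)p(a')\,da\,da'.\tag{6}$$
Where $\kappa\ne0$, we have $|v(a)-v(a')|\le Cn(a)$. Moreover, $y_q$ can lie strictly between $v(a)$ and $v(a')$ only if $q$ lies between $\bar Q(a)$ and $\bar Q(a')$. Almost every rank avoids the atoms of $\lambda$. So the interval between these two ranks has $\lambda$-measure at most $Cn(a)+2\delta$. The bracket in (6) thus has norm at most $C(n(a)+\delta)$ as a function of $y$. The norm of (6) is at most $C\int n(n+\delta)\le C\Delta$, which proves (b).

For (c), let $W(y)=\int_0^yw_m$. Integration over level sets gives
$$\langle e_m(p,\bar Q)-\pi_{\bar Q},\bar Q\rangle=\int\big[W(y_q+\Phi(y_q))-W(y_q)\big]dq,$$
which is at most $C\|\Phi\|$ in absolute value. Now rank the same $N$ samples by $Q$ and by $\bar Q$. The two selected sets differ with probability at most $C\int n$, and their average $\bar Q$-values differ by at most $2\delta$. This contributes at most $C\delta\int n\le C\Delta$.

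If $Q=\bar Q$, then $\xi=0$. The proofs of (a), (b) and (d) then use only $\Lambda,\alpha,\tau$ and bounds on the weights and their first two derivatives. ∎

## C The Zeros of $M$

In this appendix, $\pi$ is the usual constant and new notation is local.

**Lemma 2.** *Every zero of $M$ satisfies $|z|>3\rho$. There is a zero with positive real part if and only if $h>N/2$.*

*Proof.* If $|\operatorname{Im}z|\le3\rho$, the integrand of $e^{z/(2\rho)}M(z)$ has argument in $[-3/2,3/2]$. Its real part is positive, which proves the first claim.

Let $k=N-h$, and let $B$ and $b$ be the distribution function and density of $\mathrm{Beta}(h,k)$. Then $\rho w=1-B$. Substituting $t=2B(u)-1$ gives
$$M(2\rho\zeta)=\tfrac12e^{-\zeta}F(\zeta),\qquad F(\zeta)=\int_{-1}^1f(t)e^{\zeta t}dt,\qquad f(t)=\frac1{b\big(B^{-1}(\frac{1+t}2)\big)}.\tag{7}$$
If $h\le k$, Lemmas 3 and 4 show that $F$ has no zeros with positive real part.

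Exchanging $h$ and $k$ reflects $f$. So if $h>k$, then $F$ has no zeros with negative real part. Suppose all its zeros were imaginary. Since $F$ is real on the real axis and of exponential type, Hadamard's factorization would give
$$F(\zeta)=F(0)e^{c\zeta}\prod_j(1+\zeta^2/\omega_j^2)$$
with $c$ real. The measure $f(t)\,dt$ would then be symmetric about $c$, and its support forces $c=0$. But if $f$ is even, the Beta law is symmetric and $h=k$. This contradiction proves the lemma. ∎

### C.1 Supporting Lemmas for Lemma 2

**Lemma 3.** *Let $f\in C^2(-1,1)$ be positive and integrable. Suppose $f'(0)\ge0$ and $f''(t)\ge f''(-t)\ge0$ for $0\le t<1$. Then $F(\zeta)=\int_{-1}^1f(t)e^{\zeta t}dt$ has no zeros with $\operatorname{Re}\zeta>0$.*

*Proof.* Let $f_e$ and $f_o$ be the even and odd parts of $f$. Call $f$ *strict* if, in addition, it is positive and $C^2$ on $[-1,1]$, with $f_e'',f_o''>0$ on $(0,1)$. We treat strict $f$ first.

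Put $I(x,\omega)=\int_x^\omega(\sin\omega-\sin y)\,dy$. For $\omega\in[j\pi,j\pi+\pi/2]$ and $x\le\omega$, we claim that $(-1)^jI(x,\omega)\ge0$. On $[j\pi,\omega]$, the integrand has the required sign. If $x<j\pi$, the remaining part of $(-1)^jI$ equals
$$(j\pi-x)|\sin\omega|+1-(-1)^j\cos x\ge0.$$
Equality holds only at isolated $x$, since $I$ is analytic and nonconstant in $x$.

On $[0,1]$, Taylor's formula gives
$$f_e(t)=f(0)+\int_0^1f_e''(a)(t-a)_+\,da,\qquad f_o(t)=f'(0)\,t+\int_0^1f_o''(a)(t-a)_+\,da.$$
For $\omega>0$ and $0\le a\le1$, direct integration gives
$$\omega^2\int_0^1(t-a)_+e^{i\omega t}\,dt=I(\omega a,\omega)+i\,I\big(\omega a-\tfrac\pi2,\omega-\tfrac\pi2\big).$$
Hence $\operatorname{Re}F(i\omega)=2\int_0^1f_e\cos\omega t\,dt$ has strict sign $(-1)^j$ on $[j\pi,j\pi+\pi/2]$. Likewise, $\operatorname{Im}F(i\omega)=2\int_0^1f_o\sin\omega t\,dt$ has strict sign $(-1)^j$ on $[j\pi+\pi/2,(j+1)\pi]$. With $F(0)>0$ and conjugate symmetry, this excludes zeros on the imaginary axis.

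For $\operatorname{Re}\zeta\ge0$, two integrations by parts give
$$\zeta e^{-\zeta}F(\zeta)=f(1)-f(-1)e^{-2\zeta}+O(\|f\|_{C^2}/|\zeta|).$$
Since $f_o(1)>0$, we have $f(1)>f(-1)>0$, which excludes large zeros in this half-plane.

Every function on the segment from $f$ to $e^t$ is strict, and the bound on large zeros is uniform along it. By the argument principle, the number of zeros in the right half-plane is constant along the segment. For $e^t$, the transform is $2\sinh(\zeta+1)/(\zeta+1)$, which has none there.

A general $f$ is the $L^1$ limit of the strict functions $f((1-\eta)t)+\eta e^t$ as $\eta\downarrow0$. Hurwitz's theorem completes the proof. ∎

**Lemma 4.** *For $1\le h\le k$, the function $f$ in (7) satisfies the hypotheses of Lemma 3.*

*Proof.* The function is smooth and positive, with integral $2$. It is constant if $h=k=1$, so assume $s=h+k-2>0$. Define
$$\nu=u(1-u),\qquad H=\nu^{2/3}b,\qquad u_0=\frac{h-1}s,\qquad u_1=\frac{h-1/3}{h+k-2/3}.$$
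Then $u_0\le u_1\le1/2$. Using $b'/b=-s(u-u_0)/\nu$ and $du/dt=1/(2b)$, we obtain
$$f'(t)=\frac{s(u-u_0)}{2\nu b^2},\qquad f''(t)=\frac{s\big[(2s+1)(u-u_0)^2+u_0(1-u_0)\big]}{4H(u)^3}\ge0.\tag{8}$$
We compare the numerator and denominator of $f''$ at opposite quantiles. Let
$$\ell(u)=u_1\ln\frac{u_1}u+(1-u_1)\ln\frac{1-u_1}{1-u}.$$
Then $\ell'=(u-u_1)/\nu$ and $H=H(u_1)e^{-(h+k-2/3)\ell}$. For $L>0$, let $a(L)<u_1<c(L)$ be the two solutions of $\ell=L$. Since
$$\ell(1-a)-\ell(a)=(1-2u_1)\ln\frac{1-a}a\ge0,$$
we have $a<c\le1-a$, and so $\nu(c)\ge\nu(a)$.

Put $Z=(u-u_1)^2\nu^{-2/3}$. Along either branch, $\frac d{dL}=\frac\nu{u-u_1}\frac d{du}$, which gives
$$\frac d{dL}(u-u_1)^2=2\nu,\qquad\frac{dZ}{dL}=2\nu^{1/3}-\frac{2(u-u_1)(1-2u)}{3\nu^{2/3}},\qquad\frac{d^2Z}{dL^2}=\frac{4(1-\nu)}{9\nu^{2/3}}.$$
The last expression decreases in $\nu$. The two branches have the same values of $(u-u_1)^2$, $Z$ and $dZ/dL$ at $L=0$. Integrating therefore yields
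$$a+c\ge2u_1,\qquad Z(c)\le Z(a).$$
On both branches $b\,|du/dL|=HZ^{-1/2}$, and $H$ depends only on $L$. Integrating from $L$ to $\infty$ gives
$$B(a)\le1-B(c).\tag{9}$$
Letting $L\to0$ shows that the median is at least $u_1\ge u_0$. By (8), $f'(0)\ge0$.

Finally, fix $t\in[0,1)$ and put $u_\pm=B^{-1}((1\pm t)/2)$. We claim that
$$H(u_+)\le H(u_-),\qquad u_++u_-\ge2u_1.$$
If $u_-\ge u_1$, both inequalities are immediate. Otherwise $u_-=a(L)$ for some $L$, and (9) gives $u_+\ge c(L)$, from which both follow. The second inequality implies $(u_+-u_0)^2\ge(u_--u_0)^2$. Substituting in (8) gives $f''(t)\ge f''(-t)$. ∎
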